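\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem*{defn}{Definition}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Eliminating Majority Illusion by Edge Alterations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social network whose nodes are mostly blue, a node is under majority
illusion if most of its neighbours are red. Dippel, Dupr\'e la Tour, Niu, Roy
and Vetta proved that a smallest set of edge additions, edge removals, or both,
that frees every node of an undirected network from illusion can be found in
polynomial time. We give a short proof of their theorem. One construction
reduces all three problems to minimum-weight perfect matching, and Edmonds'
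algorithm for that problem is the only result the proof quotes.
\end{abstract}

\section{Introduction}

People judge the popularity of an opinion by looking at their friends, and
their friends need not be a fair sample. A few well-connected individuals can
make a rare opinion look dominant to nearly everybody. Lerman et
al.~\cite{Lerman} called this effect \emph{majority illusion}.

In the usual model, the network is a simple undirected graph $G=(V,E)$ and each
node supports either the blue party or the red party, blue being the larger. A
node is \emph{under illusion} if its red neighbours outnumber its blue
neighbours. How many connections must change before no node is under illusion?
Dippel et al.~\cite{Dippel} showed that this number can be computed in
polynomial time. The purpose of this paper is to give a short explanation of
that fact.

\subsection{The Illusion Elimination Problem}

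There are three problems, according to which alterations are allowed. We state
them together by naming the set $A$ of \emph{alterable} pairs of nodes. Here
$\sd$ denotes symmetric difference.

\medskip
\noindent\begin{tabular}{@{\hspace{1.5em}}lp{0.78\textwidth}}
\multicolumn{2}{@{\hspace{1.5em}}l}{\textsc{Illusion Elimination}}\\
\textbf{Input:} & A graph $G=(V,E)$ with red and blue nodes, a set
$A\subseteq\binom V2$, and an integer $k\ge 0$.\\
\textbf{Question:} & Does some edge set $E'$ with $E\sd E'\subseteq A$ and
$|E\sd E'|\le k$ give every node at least as many blue neighbours as red
neighbours?
\end{tabular}
\medskip

\noindent The problems of~\cite{Dippel} are the following cases, with blue a
strict majority.
\begin{center}
\begin{tabular}{ll}
\textsc{Majority Illusion Addition Elimination} (MIAE): & $A=\binom V2\setminus E$,\\[2pt]
\textsc{Majority Illusion Removal Elimination} (MIRE): & $A=E$,\\[2pt]
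\textsc{Majority Illusion Elimination} (MIE): & $A=\binom V2$.
\end{tabular}
\end{center}
Without the majority assumption they are called $\frac12$-IA, $\frac12$-IR and
$\frac12$-I, respectively. These versions are also solved in~\cite{Dippel}.

\subsection{Our Contributions}

We give one proof that all six problems are solvable in polynomial time. The
idea is that a node escapes illusion exactly when each of its red neighbours
can be paired with a different blue neighbour. An absent edge can be recorded
as a pairing too, of its two ends. So a solution is a matching, and the number
of alterations is, up to a constant, the weight of that matching.

For comparison, the proof in the extended version of~\cite{Dippel}, which is
the only earlier one we know, begins with exchange arguments that restrict the
form of an optimal solution. It then writes MIAE and MIRE as integer programs
and adds exponentially many inequalities. Integrality of the relaxations is
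derived from the total dual integrality of the $b$-matching system, and they are
solved by the ellipsoid method with a separation oracle. A further decomposition
handles MIE, and another adjustment handles $\frac12$-I. We replace all these
steps by a counting identity and one short lemma, followed by a single call to
the ordinary weighted matching algorithm. The same proof allows an arbitrary
set $A$ and non-negative integer alteration costs.

Some use of matching is unavoidable: we also show that an algorithm for any one
of MIAE, MIRE and MIE computes the size of a maximum matching in a general
graph. We do not revisit the NP-hardness results of~\cite{Dippel}, which concern
thresholds other than $\frac12$.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:hard}, which the main proof does not use, gives the
reduction from matching.

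\subsection{Related Work}

Grandi et al.~\cite{Grandi} introduced the elimination of majority illusion by
edge alterations, and proved NP-hardness when only a prescribed fraction of the
nodes must be freed. Freeing every node is NP-hard if one instead recolours
nodes, in undirected~\cite{Fioravantes} or directed~\cite{Jana} networks, or
deletes nodes~\cite{FM}. The connection between the edge problems and matching
theory is due to Dippel et al.~\cite{Dippel}.

Our construction adapts a classical idea. In reducing the $f$-factor problem to
perfect matching, Tutte~\cite{Tutte} split each edge into two linked halves and
placed a complete bipartite gadget at each node. Kempe et al.~\cite{Kempe}
extended his reduction to add and remove edges, at minimum cost, so that every
degree lands in a given interval. Node gadgets that take account of colours are
also standard for finding properly coloured paths and cycles; see Gutin and
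Kim~\cite{Gutin}. In Tutte's gadget, one side consists of new vertices whose
number encodes the target degree. We have no target degree, and we let the red
and the blue half-edges at a node form the two sides.

Finally, the natural $0$--$1$ program for our problem has two non-zero entries,
each $\pm1$, in every column. After adding slack variables, it belongs to the
class of programs on bidirected graphs solved by Edmonds and
Johnson~\cite{EJ}. Quoting their general theorem would leave the passage to
ordinary matching inside the citation. We do not use it, or any result on
$b$-matchings or factors.

\section{Preliminaries}\label{sec:pre}

Let $n=|V|$. For an edge set $E'$ on $V$, write $r_{E'}(v)$ and $b_{E'}(v)$ for
the numbers of red and blue neighbours of $v$ in $(V,E')$.

\begin{defn}
An edge set $E'$ is \emph{illusion-free} if $r_{E'}(v)\le b_{E'}(v)$ for every
$v\in V$.
\end{defn}

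As in~\cite{Dippel}, ties and isolated nodes are thus permitted. We describe a
solution by starting from $U=E\cup A$, the set of all edges it could contain,
and listing those it omits. For $e\in A$, let $w(e)=1$ if $e\in E$, and
$w(e)=-1$ otherwise. Write $w(S)=\sum_{e\in S}w(e)$.

\begin{observation}\label{obs:cost}
The edge sets $E'$ with $E\sd E'\subseteq A$ are exactly the sets
$E'=U\setminus S$ with $S\subseteq A$, and for these
\begin{equation}\label{eq:cost}
|E\sd E'|=|A\setminus E|+w(S).
\end{equation}
\end{observation}

\begin{proof}
Both descriptions say that $E'$ agrees with $E$ outside $A$. The set $U$ makes
$|A\setminus E|$ alterations. Omitting a pair $e\in A$ makes one more if
$e\in E$, and one fewer otherwise.
\end{proof}

The one result we need is Edmonds' algorithm.

\begin{thm}[Edmonds~\cite{Edmonds}; see {\cite[Chapter~26]{Schrijver}}]\label{thm:edmonds}
Given a graph with integer edge weights, one can in polynomial time find a
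perfect matching of minimum weight, or determine that there is no perfect
matching.
\end{thm}

Negative weights and parallel edges are allowed here, since we may add a
constant to all weights and keep only a lightest edge between any two vertices.

\section{Majority Illusion Elimination (MIAE, MIRE and MIE)}\label{sec:main}

\subsection{An Auxiliary Graph}

We build a weighted graph $H$. To keep it apart from $G$, we call its vertices
\emph{views} and its edges \emph{links}. Each edge $uv\in U$ gives two views,
$(v,u)$ and $(u,v)$. The view $(v,u)$ stands for what $v$ sees along this edge:
it \emph{belongs to} $v$ and has \emph{the colour of} $u$. There are three types
of link.
\begin{enumerate}
\item For each $uv\in A$, a link of weight $w(uv)$ joins $(v,u)$ and $(u,v)$.
\item For each $v\in V$, a link of weight $0$ joins each red view of $v$ to each
blue view of $v$.
\item A link of weight $0$ joins every two blue views, whichever nodes they
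belong to.
\end{enumerate}
A link of type~1 omits an edge, a link of type~2 cancels a red neighbour against
a blue one, and the links of type~3 absorb the spare blue views. Links of
types~1 and~3 may be parallel, in which case we regard them as distinct.

\begin{lem}\label{lem:match}
Let $S\subseteq A$. Then $E'=U\setminus S$ is illusion-free if and only if $H$
has a perfect matching whose links of type~1 are exactly those of the pairs
in~$S$.
\end{lem}

\begin{proof}
The type~1 links of the pairs in $S$ are disjoint, and they leave uncovered
exactly the views $(v,u)$ with $uv\in E'$. There are $2|E'|$ of these, of which
$r_{E'}(v)$ red ones and $b_{E'}(v)$ blue ones belong to~$v$. The required
matching exists if and only if these views can be paired off by links of
types~2 and~3.

If they can, then the red views of each node $v$ are paired with distinct blue
views of $v$, so $r_{E'}(v)\le b_{E'}(v)$. Conversely, if this inequality holds
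at every node, use links of type~2 to pair the red views of each node with
distinct blue views of that node. The views left over are all blue and are even
in number, so links of type~3 pair them off.
\end{proof}

\subsection{A Polynomial Time Algorithm}

\begin{thm}\label{thm:main}
Let $G=(V,E)$ be a simple undirected graph with red and blue nodes, and let
$A\subseteq\binom V2$. In polynomial time one can find an illusion-free edge set
$E'$ that minimizes $|E\sd E'|$ subject to $E\sd E'\subseteq A$, or determine
that no illusion-free set satisfies this constraint.
\end{thm}

\begin{proof}
Build $H$, which has $2|U|\le n(n-1)$ views, and apply
Theorem~\ref{thm:edmonds}. For a perfect matching $M$ of $H$, let
$S_M\subseteq A$ be the set of pairs whose type~1 link is in $M$. The weight of
$M$ is $w(S_M)$. By Observation~\ref{obs:cost} and Lemma~\ref{lem:match}, the
feasible edge sets are exactly the sets $U\setminus S_M$. So if $H$ has no
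perfect matching, there is no solution. Otherwise, by~\eqref{eq:cost}, a perfect
matching $M$ of minimum weight gives an optimal solution $U\setminus S_M$.
\end{proof}

\begin{cor}[Dippel et al.~\cite{Dippel}]
The problems MIAE, MIRE and MIE, and the problems $\frac12$-IA, $\frac12$-IR and
$\frac12$-I, are solvable in polynomial time.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}, which assumes nothing about the majority, with
$A=\binom V2\setminus E$, $A=E$ or $A=\binom V2$. Compare the optimum with $k$.
\end{proof}

\begin{cor}
Theorem~\ref{thm:main} also holds when each pair $e\in A$ has a non-negative
integer cost $c(e)$ and the objective is the total cost $c(E\sd E')$.
\end{cor}

\begin{proof}
Multiply each $w(e)$ by $c(e)$. Then~\eqref{eq:cost} becomes
$c(E\sd E')=c(A\setminus E)+w(S)$, and the rest of the proof is unchanged.
\end{proof}

For an illustration, take MIAE on a star with a red centre $z$ and blue leaves
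$1,2,3$. This is the instance used in~\cite{Dippel} to show that the natural
linear relaxation has a fractional optimum. Here $A=\{12,13,23\}$, and $H$ is
shown in Figure~\ref{fig:star}. Any two links of type~1 cover both blue views of
some leaf, leaving its red view without a partner. One such link can be used, so
the minimum weight is $-1$ and the optimal solution adds $3-1=2$ edges.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,
  view/.style={draw,circle,inner sep=1.5pt,font=\footnotesize},
  bl/.style={view,fill=blue!30}, rd/.style={view,fill=red!30},
  used/.style={line width=2pt}]
\node[rd] (r1) at (90:3.5) {$(1,z)$};
\node[rd] (r2) at (210:3.5) {$(2,z)$};
\node[rd] (r3) at (330:3.5) {$(3,z)$};
\node[bl] (b13) at (60:2) {$(1,3)$};
\node[bl] (b12) at (120:2) {$(1,2)$};
\node[bl] (b21) at (180:2) {$(2,1)$};
\node[bl] (b23) at (240:2) {$(2,3)$};
\node[bl] (b32) at (300:2) {$(3,2)$};
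\node[bl] (b31) at (0:2) {$(3,1)$};
\node[bl] (z1) at (5.5,1.73) {$(z,1)$};
\node[bl] (z2) at (5.5,0.2) {$(z,2)$};
\node[bl] (z3) at (5.5,-1.73) {$(z,3)$};
\draw[dashed] (b12)--(b21);
\draw[dashed] (b13)--(b31);
\draw[used,dashed] (b23)--(b32);
\draw (r1)--(b13);
\draw (r2)--(b23);
\draw (r3)--(b32);
\draw[used] (r1)--(b12);
\draw[used] (r2)--(b21);
\draw[used] (r3)--(b31);
\draw[used,dotted] (b13)--(z1);
\draw[used,dotted] (z2)--(z3);
\end{tikzpicture}
\caption{The graph $H$ for the star. Links of types 1, 2 and 3 are dashed, solid
and dotted, respectively; unused links of type~3 are not drawn. The bold perfect
matching omits the pair $23$, so the edges $12$ and $13$ are added.}
\label{fig:star}
\end{figure}

\section{Matching Hardness}\label{sec:hard}

We now explain why a matching algorithm has to appear. Let $F$ be a simple graph
on a set $W$ of $t\ge 2$ nodes, none isolated, and let $d(u)$ be the degree of
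$u$ in $F$. An \emph{edge cover} of $F$ is a set of its edges that meets every
node. Let $\rho(F)$ be the least size of an edge cover. Gallai~\cite{Gallai}
proved that a maximum matching of $F$ has $t-\rho(F)$ edges.

\begin{thm}
For each of MIAE, MIRE and MIE, one can construct from $F$, in polynomial time,
an instance with a strict blue majority in which the minimum number of
alterations is $\rho(F)$.
\end{thm}

\begin{proof}
For MIRE, colour $W$ red and give it the edges of $F$. Add a blue clique on
$t+1$ new nodes and join each $u\in W$ to $d(u)-1$ of them. Every blue node has
$t$ blue neighbours and at most $t$ red ones. Every $u\in W$ has exactly one
more red neighbour than blue. So any solution removes an edge of $F$ at each
$u\in W$, and removing any edge cover of $F$ is a solution.

For MIAE and MIE, colour $W$ blue and give it the edges of the complement of
$F$. Add $t-1$ pairwise non-adjacent red nodes and join each $u\in W$ to
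$t-d(u)$ of them. No red node is under illusion, and again every $u\in W$ has
exactly one more red neighbour than blue. So adding any edge cover of $F$ is a
solution. Conversely, in any solution each $u\in W$ gains an edge of $F$ or
loses an edge to a red node. Take the added edges of $F$ and, for each removed
edge between a node $u\in W$ and a red node, any one edge of $F$ at $u$. This is
an edge cover whose size is at most the number of alterations.
\end{proof}

\section{Conclusion}

Eliminating majority illusion at every node by adding edges, removing edges, or
both, takes one minimum-weight perfect matching computation with weights in
$\{-1,0,1\}$. The proof also shows what is special about the threshold
$\frac12$: one blue neighbour cancels exactly one red neighbour, so the
cancellations are pairs. At the thresholds $\frac13$ and $\frac23$, which were
left open in~\cite{Dippel}, a cancellation can involve three views, and our
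construction does not apply.

\end{document}
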